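# Conservative Variance Estimation in Strip-Plot Designs beyond Quadratic Forms

Claude

*Autonomous unpublished manuscript*

*Abstract*: In randomization-based inference, a variance estimator is traditionally required to be conservative for all potential outcomes and unbiased under strict additivity. We determine every estimator with these two properties in a blocked strip-plot design, with no restriction on its functional form. Up to an unbiased estimator of zero, each is a quadratic form in the block-level contrast estimators whose matrix may depend on the data, provided that no block influences its own row. The matrix must be constant with at most four blocks, but need not be with five or more. This freedom changes the attainable order of the bias. With $B$ blocks, bounded outcomes and a least favorable list of $K\le 2^B$ candidates for the block-level contrasts, the minimax bias is of order $(\log K)/B^2$. Quadratic estimators can be forced to have bias $1/B$ by fewer than $2B$ candidates. For main effects and interactions, the results also hold when rows and columns are replicated within blocks.

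*Key words*: Between-block additivity; bounded completeness; conservative variance estimator; leave-out estimator; oracle inequality.

*2020 Mathematics Subject Classification*: 62K15, 62D20.

**1. Introduction**

When neither of two factors can be varied from one experimental unit to the next, it is common to arrange the units in rectangular blocks and apply one factor to whole rows and the other to whole columns. Such strip-plot designs have a long history in agriculture and industry. They have reappeared in online marketplaces, with buyers as rows and sellers as columns (Masoero et al., 2024; Tian, Liu, Shi and Ding, 2026). Alqallaf, Huda and Mukerjee (2019), hereafter AHM, studied them through potential outcomes and estimated the sampling variance of a contrast estimator from the spread of its block-level versions. They also showed that any nonnegative quadratic variance estimator that is unbiased under between-block additivity is a quadratic form in these block-level estimators, with a fixed matrix $U$ of a specific kind.

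A well chosen $U$ compares blocks with similar effects and so has a small bias. One would therefore like to let the data choose $U$, or to leave quadratic forms altogether. This paper asks how far one can go in these directions while keeping exact conservativeness and exact unbiasedness under strict additivity. Section 2 fixes the notation, and Section 3 gives the answer: the only available freedom is to let each element $u_{ab}$ of $U$ be a bounded function of the data outside blocks $a$ and $b$. In particular, unbiasedness under between-block additivity is automatic, and the description found by AHM covers all estimators precisely when there are at most four blocks. Section 3 also finds the optimal order of the bias when the data are used to choose among candidate patterns of effects. Examples in Section 4 mark the limits of the results. The main proofs are collected in the appendix.

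The earlier structural results known to us concern quadratic variance estimators. They include those of Mukerjee, Dasgupta and Rubin (2018) and Harshaw, Middleton and Sävje (2021). The closest is due to Klosin and Roth (2026), who treat general designs through the graph joining potential outcomes that cannot be observed together. They show that a conservative quadratic estimator which is exact under the sharp null has a bias given by a fixed correlation matrix acting on the effect totals of the components of this graph. Their result covers the quadratic case of our Theorems 1 and 2, and we use the same graph. Outside that case there is no coefficient matrix to analyze, and our proof rests instead on the stability of Cauchy's functional equation (Hyers, 1941). Fogarty (2018) and Bai et al. (2025, 2026) reduce the bias in finely stratified experiments with matrices built from covariates, without using the outcomes. Finally, our characterization is similar in spirit to that of Spiess (2018), who showed that unbiased *point* estimators of an average treatment effect are sample-splitting procedures.

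**2. Preliminaries**

Let factors $F$ and $G$ have levels $1,\dots,P$ and $1,\dots,Q$, where $P,Q\ge2$. There are $B\ge 1$ blocks, each an $R\times C$ array of units. Fix positive integers $r_1,\dots,r_P$ with sum $R$ and $c_1,\dots,c_Q$ with sum $C$. In each block,

(i) the rows are allocated uniformly at random, with $r_p$ rows going to level $p$ of $F$;

(ii) the columns are allocated uniformly at random, with $c_q$ columns going to level $q$ of $G$.

All $2B$ allocations are independent. The design is *unreplicated* if every $r_p$ and $c_q$ equals 1, which is the case treated by AHM.

Write $Y_b(rc;pq)$ for the potential outcome of unit $rc$ of block $b$ under treatment combination $pq$. The $RCPQ$ potential outcomes of block $b$ form its *table* $y_b$, and $Y=(y_1,\dots,y_B)$ is a *configuration*. Every real configuration is allowed, and our proofs use this unrestricted range. For a nonnull set of coefficients $l(pq)$ with sum zero, the block-level and population-level contrasts are

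$$\tau_b=\tau(y_b)=\sum_{r,c}\sum_{p,q}l(pq)Y_b(rc;pq)/(RC),\qquad \bar\tau=\sum_{b=1}^B\tau_b/B. \tag{1}$$

Let $\bar Y_b^{\rm obs}(pq)$ be the mean observed outcome under $pq$ in block $b$, and put

$$\hat\tau_b=\sum_{p,q}l(pq)\bar Y_b^{\rm obs}(pq),\qquad \hat\tau=\sum_{b=1}^B\hat\tau_b/B. \tag{2}$$

The $\hat\tau_b$ are independent with means $\tau_b$, so that

$${\rm var}(\hat\tau)=\sum_{b=1}^B\{E(\hat\tau_b^2)-\tau_b^2\}/B^2. \tag{3}$$

We write $\boldsymbol\tau=(\tau_1,\dots,\tau_B)'$ and $\hat{\boldsymbol\tau}=(\hat\tau_1,\dots,\hat\tau_B)'$. The following condition is assumed throughout, except in Examples 2 and 3.

**Condition 1**. *Either the design is unreplicated, or the combinations $pq$ with $l(pq)\ne0$ involve at least two levels of $F$ and at least two levels of $G$.*

This covers every contrast in the setting of AHM, and every main effect or interaction contrast under any replication.

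The *data* of a block are its treatment assignment and the outcomes observed on its units. A *statistic* is any real function of the data of all blocks, and it may involve fixed covariates. Expectations are finite sums, so not even measurability is needed. Two statistics are *equivalent* if their expectations agree for every $Y$. A statistic is *label-free* if it is unaffected by renumbering the rows or columns within blocks. In the unreplicated design, this means that it is a function of the $\bar Y_b^{\rm obs}(pq)$.

A configuration is *strictly additive* if it has the form $Y_b(rc;pq)=\alpha_b(rc)+\mu(pq)$. Our object of study is the class $\mathcal N$ of all statistics $\hat v$ whose bias, $E(\hat v)-{\rm var}(\hat\tau)$, is nonnegative for every configuration and zero for every strictly additive one. *Between-block additivity* is the weaker requirement that the difference between the block means of the potential outcomes for any two treatment combinations be the same in all blocks. It implies $\tau_1=\dots=\tau_B$.

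Let $V$ be the class of estimators $\hat{\boldsymbol\tau}'U\hat{\boldsymbol\tau}$, where $U$ is a constant nonnegative definite (nnd) matrix with diagonal elements $1/B^2$ and zero row sums. This is the form obtained in Theorem 3 of AHM. For $B\ge2$, their recommended estimator and its bias are

$$\hat v_0=\hat{\boldsymbol\tau}'U_0\hat{\boldsymbol\tau}=\frac{\sum_b(\hat\tau_b-\hat\tau)^2}{B(B-1)},\qquad \Delta_0=\frac{\sum_b(\tau_b-\bar\tau)^2}{B(B-1)}. \tag{4}$$

Here $U_0=(I-\mathbf 1\mathbf 1'/B)/\{B(B-1)\}$, and $\mathbf 1$ is the vector of ones.

**3. Main results**

*3.1 Leave-out estimators*

A symmetric $B\times B$ matrix $U=(u_{ab})$ of bounded statistics will be called a *leave-out matrix* if

(i) its diagonal elements equal $1/B^2$ and its row sums equal zero, for all data;

(ii) for $a\ne b$, the element $u_{ab}$ does not depend on the data of block $a$ or of block $b$.

For $a\neq b$, the statistics $u_{ab}$, $\hat\tau_a$ and $\hat\tau_b$ are then independent. Together with (3), this gives the next result.

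**Proposition 1**. *If $U$ is a leave-out matrix, then $\hat{\boldsymbol\tau}'U\hat{\boldsymbol\tau}$ has bias $\boldsymbol\tau'E(U)\boldsymbol\tau$, which vanishes when $\tau_1=\dots=\tau_B$. In particular, this estimator belongs to $\mathcal N$ if $U$ is nnd for all data.*

*3.2 Characterization of the class $\mathcal N$*

We now show that $\mathcal N$ contains essentially nothing but leave-out estimators. The first step is that no conservative estimator can be unbiased under strict additivity and yet biased under between-block additivity.

**Theorem 1**. *Every estimator in $\mathcal N$ is unbiased whenever $\tau_1=\dots=\tau_B$.*

The next theorem is the central result of the paper.

**Theorem 2**. (a) *A statistic $\hat v$ belongs to $\mathcal N$ if and only if it is equivalent to $\hat{\boldsymbol\tau}'U\hat{\boldsymbol\tau}$ for some leave-out matrix $U$ satisfying $\boldsymbol\tau'E(U)\boldsymbol\tau\ge0$ for every $Y$. The function $Y\mapsto E(U)$ is determined by $\hat v$.*

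(b) *If $\hat v\in\mathcal N$ is label-free, then there is a unique label-free leave-out matrix $U$ such that $\hat v=\hat{\boldsymbol\tau}'U\hat{\boldsymbol\tau}$ for all data.*

Thus variation within blocks, however many replicated rows and columns there are, can serve only to choose bounded weights for comparisons among *other* blocks.

Because $E(U)$ varies with $Y$, the inequality in Theorem 2(a) is weaker than nonnegative definiteness; see Example 1. The difference has a statistical meaning. Following Neyman (1935), suppose that *technical errors* are added to the potential outcomes. We take these to be finitely supported with mean zero, mutually independent, and independent of the assignment.

**Proposition 2**. *An estimator in $\mathcal N$ remains conservative under all such errors if and only if $E(U)$ is nnd for every $Y$. For a label-free estimator in the unreplicated design, this holds if and only if the matrix $U$ of Theorem 2(b) is nnd for all data.*

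*3.3 Role of the number of blocks*

**Theorem 3**. (a) *If $B=1$, then $\mathcal N$ is empty.*

(b) *If $B=2$ or $3$, then every estimator in $\mathcal N$ is equivalent to $\hat v_0$.*

(c) *If $B=4$, then every estimator in $\mathcal N$ is equivalent to one in $V$.*

(d) *If $B\ge5$, then $\mathcal N$ contains nonnegative label-free estimators that are not equivalent to any polynomial in the observed outcomes.*

*For label-free estimators, equivalence in* (b) *and* (c) *is equality.*

*Proof*. We apply Theorem 2. There is no leave-out matrix of order one, which gives (a). A symmetric matrix of order at most three with zero diagonal and zero row sums is null, and applying this to $U-U_0$ gives (b).

Let $B=4$, and alter the data of one block. The change in $U$ has zero diagonal and zero row sums, and it vanishes in the row and column of that block. It is therefore null. Hence $U$ is constant, and it is nnd because $\boldsymbol\tau$ is arbitrary. This proves (c).

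For (d), let $\gamma$ be any function of the data of blocks $5,\dots,B$ with $|\gamma|\le1$, and consider

$$\hat v_0+\gamma\,(\hat\tau_1-\hat\tau_2)(\hat\tau_3-\hat\tau_4)/\{B(B-1)\}. \tag{5}$$

Its matrix is a leave-out matrix. It is nnd because $\sum_b(t_b-\bar t)^2\ge\{(t_1-t_2)^2+(t_3-t_4)^2\}/2$ for every real vector $t$. If $\gamma=\sin\hat\tau_5$, then $E(\gamma)$ is bounded and nonconstant, so the bias is not a polynomial in $Y$. □

Estimator (5) gives different roles to different blocks. By the next result, every alternative to $\hat v_0$ must do so.

**Theorem 4**. *Let $B\ge2$ and $\hat v\in\mathcal N$. For every configuration, the average bias of $\hat v$ over the $B!$ rearrangements of $y_1,\dots,y_B$ equals $\Delta_0$. Consequently, $\hat v_0$ is the only label-free estimator in $\mathcal N$ that is symmetric in the blocks.*

It follows that $\hat v_0$ minimizes, within $\mathcal N$, the maximum bias over any set of configurations closed under rearrangement of blocks, including the spheres used by AHM. An improvement requires information that tells the blocks apart. We next show that leave-out estimators can exploit much vaguer information of this kind than quadratic ones can.

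*3.4 Optimal order of the bias*

Let $B\ge2$, and scale the contrast so that $\sum|l(pq)|=1$. We evaluate the bias on the set $\mathcal Y$ of configurations with all potential outcomes in $[-1,1]$. Membership of $\mathcal N$ still refers to all real configurations. On $\mathcal Y$ we have $|\hat\tau_b|\le1$ and ${\rm var}(\hat\tau)\le1/B$. Let $\Theta=\{\theta_1,\dots,\theta_K\}\subset[-1,1]^B$ be a list of candidates for $\boldsymbol\tau$, none of which need be correct.

Our construction combines sample splitting with the classical device of successive differences. For a set $S$ of blocks, let $k(S)$ be the smallest $k$ minimizing $\sum_{b\notin S}(\hat\tau_b-\theta_{kb})^2$. If $S$ has $n\ge2$ members, list them as $b_1,\dots,b_n$ in nondecreasing order of $\theta_{k(S)b}$, breaking ties by block number. With $b_{n+1}=b_1$, define the symmetric matrix $L_S$ by

$$t'L_St=\tfrac12\sum_{i=1}^n(t_{b_{i+1}}-t_{b_i})^2, \tag{6}$$

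and put $L_\emptyset=0$. Let $U_S=U_0$ if $S$ or its complement $S^c$ is a singleton, and $U_S=(L_S+L_{S^c})/B^2$ otherwise. Each $U_S$ is an nnd leave-out matrix, and so is the average $U_\Theta$ of all $2^B$ of them. By Proposition 1, $\hat v_\Theta=\hat{\boldsymbol\tau}'U_\Theta\hat{\boldsymbol\tau}$ belongs to $\mathcal N$.

**Theorem 5**. (a) *For every $\Theta$ and every $Y\in\mathcal Y$, the bias of $\hat v_\Theta$ is at most*

$$\{29+480\log K+66\min_k\|\boldsymbol\tau-\theta_k\|^2\}/B^2 .$$

(b) *For $2\le K\le2^B$, there is a list $\Theta$ of at most $K$ candidates such that every estimator in $\mathcal N$ has bias at least $\lfloor\log_2K\rfloor/B^2$ at some $Y\in\mathcal Y$ with $\boldsymbol\tau\in\Theta$.*

(c) *There is a list $\Theta$ of fewer than $2B$ candidates with the following property. Every estimator in $\mathcal N$ that is a polynomial in the observed outcomes, with coefficients possibly depending on the assignment, has bias at least $1/B$ at some $Y\in\mathcal Y$ with $\boldsymbol\tau\in\Theta$.*

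The constants in (a) have not been optimized. Parts (a) and (b) identify $(\log K)/B^2$ as the optimal order. For the list in (c), every quadratic estimator in $\mathcal N$ has a worst-case bias no smaller than the largest possible variance, while that of $\hat v_\Theta$ is $O(B^{-2}\log B)$.

As an illustration, suppose that $d$ block covariates with values in $[-1,1]$ are recorded, and that $\tau_b$ is a linear combination of an unknown set of $s$ of them, with coefficients in $[-1,1]$. Put the coefficients on a grid of mesh $1/(s\sqrt B)$ and truncate the resulting candidates to $[-1,1]$. Part (a) then gives a bias of $O\{s\log(dB)/B^2\}$, even when $d$ far exceeds $B$. The estimator remains conservative if the supposition is false.

**4. Examples**

*Example 1* ($E(U)$ need not be nnd). Let $B=6$ and $\lambda=\min_{p,q}r_pc_q/(RC)$. Let $\gamma$ be the indicator that all outcomes observed in blocks 5 and 6 are zero, and consider the leave-out estimator

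$$\hat v_0+(\hat\tau_1-\hat\tau_2)\{\gamma(\hat\tau_3-\hat\tau_4)+\sqrt\lambda(\hat\tau_5-\hat\tau_6)\}/30 .$$

With $d_i=t_{2i-1}-t_{2i}$,

$$30\,t'E(U)t\ge\tfrac12(d_1^2+d_2^2+d_3^2)+d_1\{E(\gamma)d_2+\sqrt\lambda\,d_3\},$$

and equality holds when $t_{2i}=-t_{2i-1}$ for each $i$. Take $t=\boldsymbol\tau$. If $d_3=0$, the right side is nonnegative. If $d_3\ne0$, then $y_5$ or $y_6$ contains a nonzero potential outcome, so $E(\gamma)\le1-\lambda$. The right side is again nonnegative, because $(1-\lambda)^2+\lambda\le1$. Hence the estimator is in $\mathcal N$. When $y_5=y_6=0$, however, $E(\gamma)=1$, and the choice $(d_1,d_2,d_3)=(-\sqrt{1+\lambda},1,\sqrt\lambda)$ shows that $E(U)$ is not nnd.

*Example 2* (Condition 1 is needed). Let every $r_p$ and $c_q$ be at least 2, and suppose that the contrast involves only one level of $G$. Let $\tau_b(r)$ be the mean of the unit-level contrasts in row $r$ of block $b$. For $r\ne r^*$, each product of potential outcomes in $\tau_b(r)\tau_b(r^*)$ is observed with positive probability. Inverse probability weighting therefore gives an unbiased estimator $\hat m_b$ of $\sum_{r\ne r^*}\tau_b(r)\tau_b(r^*)/\{R(R-1)\}$. The statistic $\sum_b(\hat\tau_b^2-\hat m_b)/B^2$, a blockwise version of the estimator of Klosin and Roth (2026), has bias

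$$\sum_b\sum_r\{\tau_b(r)-\tau_b\}^2/\{B^2R(R-1)\}.$$

It belongs to $\mathcal N$, even for $B=1$, and violates the conclusion of Theorem 1. The same construction works with $F$ and $G$ interchanged. So when all levels are replicated, Condition 1 is necessary as well as sufficient for Theorems 1 and 2.

*Example 3* (matched pairs behave differently). Replace the strip-plot blocks by four matched pairs with two treatments. Each $\hat\tau_b$ is then symmetric about $\tau_b$, so $|E\sin(\hat\tau_a-\hat\tau_b)|\le|\tau_a-\tau_b|$. Hence

$$\hat v_0+\sin(\hat\tau_1-\hat\tau_2)\sin(\hat\tau_3-\hat\tau_4)/12$$

is conservative, and it is unbiased under strict additivity. Its bias is not a polynomial, so the analogues of Theorems 2 and 3(c) fail. The graph of jointly unobservable potential outcomes is connected within each pair, as it is within a strip-plot block. Thus the components of that graph, which govern the quadratic theory, do not suffice for general estimators. The additional property of strip-plot designs is Lemma A.1(b) below.

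**Appendix**

An *entry* is a position $(rc;pq)$ in a table. It is *active* if $l(pq)\ne0$. For an active entry $e$, let $z_e$ be the table supported on $e$ with $\tau(z_e)=1$, and let $z$ denote one fixed such table. A set of entries is *observable* if some assignment reveals all of them. Every single entry is observable. Two entries *clash* if they form an unobservable pair. A table is *neutral* if $\tau(y)=0$.

**Lemma A.1**. (a) *The graph on the active entries that joins clashing entries is connected.*

(b) *The active entries cannot be partitioned into two observable sets.*

*Proof*. (a) Distinct entries of one unit clash, so it suffices to link the units. In the unreplicated design, entries of two different units with the same $pq$ clash. Otherwise, there are combinations $pq$ and $p^*q^*$ with nonzero coefficients and $p\ne p^*$. Since $(rc;pq)$ clashes with $(rc^*;p^*q^*)$, the units of each row are linked. The units of each column are linked in the same way.

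(b) If $m$ coefficients are nonzero, then $m\ge2$ and there are $mRC$ active entries. An assignment reveals $RC$ entries, which settles the case $m\ge3$. If $m=2$, it reveals fewer than $RC$ active entries, because all $PQ\ge4$ combinations are used. □

Fix a spanning tree of the graph in (a). The neutral tables have a basis consisting of the indicator tables of the inactive entries and the differences $z_e-z_{e^*}$ along the edges of this tree.

**Proof of Theorem 1**. Let $\beta(Y)$ be $B^2$ times the bias of $\hat v$. By (3),

$$\beta(Y)=H(Y)+\sum_b\tau_b^2,\qquad H(Y)=E\Big(B^2\hat v-\sum_b\hat\tau_b^2\Big). \tag{A.1}$$

In this proof, adding a table to $Y$ means adding it to one specified block. Suppose that $x$ and $x^*$ are supported, respectively, on two clashing entries of that block. No assignment reveals both entries, so $H(Y+x+x^*)=H(Y+x)+H(Y+x^*)-H(Y)$. Hence

$$\beta(Y+x+x^*)=\beta(Y+x)+\beta(Y+x^*)-\beta(Y)+2\tau(x)\tau(x^*). \tag{A.2}$$

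Consider the linear spaces of configurations that contain the strictly additive ones and on which $\beta$ vanishes. Let $\mathcal L$ be one of largest dimension. We claim that

$$\beta(Y+x)=\tau(x)^2\quad\text{if } Y\in\mathcal L\text{ and } x\text{ is supported on one entry.} \tag{A.3}$$

Let $w$ be the indicator table of that entry, and $w^*$ the indicator table of the other entries of the same unit. Then $\tau(w^*)=-\tau(w)$, and $Y+s(w+w^*)\in\mathcal L$ for every real $s$. Each assignment reveals exactly one entry of the unit, so $H(Y+sw+tw^*)$ is a function of $s$ plus a function of $t$. By (A.1), there are functions $h$ and $h^*$ such that

$$\beta(Y+sw+tw^*)=h(s)+h^*(t)+\tau(w)^2(s-t)^2 .$$

The left side vanishes at $s=t$, so $h^*=-h$. Its nonnegativity now gives $|h(s)-h(t)|\le\tau(w)^2(s-t)^2$ for all $s,t$. Thus $h$ has derivative zero everywhere and is constant. Putting $t=0$ proves (A.3).

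By (A.3) and maximality, $\mathcal L$ contains the indicator of each inactive entry of each block. For clashing active entries, (A.2) and (A.3) give $\beta(Y+sz_e-sz_{e^*})=s^2+s^2-2s^2=0$ for $Y\in\mathcal L$. So $\mathcal L$ contains $z_e-z_{e^*}$ in each block as well. Therefore $\mathcal L$ contains all configurations with $\boldsymbol\tau=0$. It also contains a strictly additive configuration with $\boldsymbol\tau=\mathbf 1$, and the result follows. □

Three further lemmas are needed for Theorem 2. A *mixed difference* over a set of entries is obtained by differencing once in each of these entries, with arbitrary increments and at an arbitrary point. Call a function of one or more tables *estimable* if its mixed differences over every unobservable set of entries of any one table vanish. The expectation of a statistic is estimable, since the term contributed by each assignment ignores some entry of such a set. Linear combinations and pointwise limits of estimable functions are estimable.

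The first lemma uses standard ideas from sampling theory, and its part (b) adapts the polynomial argument of Halmos (1946).

**Lemma A.2**. (a) *There is a linear map $g\mapsto\hat g$ from estimable functions of $Y$ to statistics such that $E(\hat g)=g$. It preserves constants and boundedness. If $g$ does not depend on $y_b$, then $\hat g$ does not depend on the data of block $b$. If $g$ is invariant under renumbering of rows and columns, then $\hat g$ is label-free.*

(b) *A label-free statistic with expectation zero for every $Y$ is identically zero.*

*Proof*. (a) For a set $A$ of entries from any of the blocks, let $Y^A$ agree with $Y$ on $A$ and vanish elsewhere. Put

$$g_A(Y)=\sum_{D\subset A}(-1)^{|A|-|D|}g(Y^D).$$

Then $g=\sum_Ag_A$, and $g_A$ depends only on the entries in $A$. If the probability $\pi_A$ of revealing $A$ is zero, then the part of $A$ in some block is unobservable, so $g_A=0$. Define $\hat g$ as the sum of $g_A/\pi_A$ over all subsets $A$ of the revealed entries. The stated properties follow, on noting that $g_A=0$ when $A$ meets a block that $g$ ignores, and that renumbering preserves $\pi_A$.

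(b) Let $\phi$ be such a statistic and fix a data set $x$. In each block, give the rows of $x$ nonnegative weights that sum to one within each level of $F$. Weight the columns similarly. For each $(r,p)$, draw a row of $x$ at level $p$ according to these weights, and for each $(c,q)$, draw a column at level $q$. Make all draws independent, and let $Y_b(rc;pq)$ be the outcome of $x$ in the drawn row and column.

The average of $E(\phi)$ over the draws is a polynomial in the weights, homogeneous in the weights of each level in each block. It vanishes on a product of simplices, and hence identically. The monomial containing every weight once arises exactly when the revealed data use every row and column of $x$ once, in which case they are a renumbering of $x$. Its coefficient is thus a positive multiple of $\phi(x)$, so $\phi(x)=0$. □

The next lemma is the key step. It uses the theorem of Hyers (1941): if $f:\mathbb R\to\mathbb R$ satisfies $|f(s+t)-f(s)-f(t)|\le\epsilon$ for all $s,t$, then $f$ is uniformly within $\epsilon$ of an additive function.

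**Lemma A.3**. *There is a constant $\kappa$, depending only on the design and the contrast, with the following property. Let $\phi$ be an estimable function of one table that is bounded on $\{|\tau(y)|\le t\}$ for each $t$, and suppose that $|\phi|\le M$ on the neutral tables. Then $c=\lim_{s\to\infty}\phi(sz)/s$ exists, and $|\phi(y)-c\,\tau(y)|\le\kappa M$ for every $y$.*

*Proof*. Write $\approx$ for equality up to an error of at most $M$ times a constant depending only on the design and the contrast. Color the spanning tree properly with two colors. By Lemma A.1(b), one color class, say $\{e_1,\dots,e_k\}$, is unobservable, so $k\ge2$. Put $\sigma_e=1$ on this class and $\sigma_e=-1$ on the other. Let $T(y)$ be the contribution of the first class to $\tau(y)$, and let $T^*(y)=T(y)-\tau(y)$, which depends only on the second class. For neutral $y$, define $f_y(s)=\phi(y+sz_{e_1})$, and write $f=f_0$.

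If $e$ and $e^*$ are adjacent in the tree and $y$ is neutral, then

$$\phi(y+sz_e)+\phi(y-sz_{e^*})=\phi(y+sz_e-sz_{e^*})+\phi(y)\approx0 .$$

Following the tree from $e_1$, we obtain

$$\sigma_e\,\phi(y+\sigma_esz_e)\approx f_y(s)\quad\text{for every active } e\text{ and neutral } y. \tag{A.4}$$

Next we examine how $f_y$ changes with $y$. Let $\tilde y=y+t(z_e-z_{e^*})$ for a tree edge with $\sigma_e=1$. By (A.4) and estimability,

$$f_{\tilde y}(s)\approx\phi(\tilde y+sz_e)=\phi(y+(t+s)z_e)+\phi(y-tz_{e^*})-\phi(y)\approx f_y(t+s)-f_y(t),$$

while $T(\tilde y)=T(y)+t$. Suppose instead that $\tilde y$ differs from $y$ in one inactive entry. That entry clashes with an active entry $e$ of the same unit, so

$$f_{\tilde y}(s)\approx\sigma_e\{\phi(\tilde y)+\phi(y+\sigma_esz_e)-\phi(y)\}\approx f_y(s),$$

while $T(\tilde y)=T(y)$. Every neutral table is reached from zero by fewer than $RCPQ$ moves of these two kinds. Induction on the number of moves gives $f_y(s)\approx f(T(y)+s)-f(T(y))$ for all neutral $y$. For an arbitrary table $y$, apply this to the neutral table $y-\tau(y)z_{e_1}$ with $s=\tau(y)$. The result is

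$$\phi(y)\approx f(T(y))-f(T^*(y)). \tag{A.5}$$

Let $\nabla_sf(t)=f(t+s)-f(t)$. We draw two conclusions from (A.5). First, $T$ and $T^*$ can be prescribed freely and $\phi$ is bounded on $\{\tau(y)=s\}$, so $\nabla_sf$ is a bounded function for each $s$. Second, the mixed differences of $\phi$ over $\{e_1,\dots,e_k\}$ vanish, so $\nabla_{s_1}\cdots\nabla_{s_k}f(t)\approx0$ for all arguments.

We now lower the order of this last relation. Suppose that all differences of $f$ of order $j\ge3$ are bounded in absolute value by $M^*$, and let $D=\nabla_{s_1}\cdots\nabla_{s_{j-1}}f$. Any two values of $D$ differ by at most $M^*$. Also, $D=\nabla_{s_1}D_1$ for a bounded function $D_1$, so $n^{-1}\sum_{i=0}^{n-1}D(t+is_1)\to0$ by telescoping. Hence $|D|\le M^*$.

Descending to order two, and using $f(0)\approx0$, we get $f(s+t)\approx f(s)+f(t)$. By Hyers' theorem, $f\approx A$ for an additive function $A$. Since $f$ is bounded on $[-1,1]$, so is $A$, and therefore $A(s)=cs$ for some $c$. Now (A.5) gives $\phi(y)\approx c\,\tau(y)$, which also identifies $c$ as the stated limit. □

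An *expansion* of a function $g$ of $Y$ is a representation

$$g=\sum_{S\subset\{1,\dots,B\}}g_S\prod_{b\in S}\tau_b, \tag{A.6}$$

in which each $g_S$ is bounded and does not depend on $y_b$ for $b\in S$. Suppose that $S$ is maximal, under inclusion, among the sets with $g_S\not\equiv0$, and is nonempty. Fix the tables outside $S$ and put $y_b=sz$ for $b\in S$. Then

$$g=s^{|S|}g_S+O(s^{|S|-1})\quad\text{as } s\to\infty. \tag{A.7}$$

It follows that the zero function has only the zero expansion, so expansions are unique.

Part (a) of the next lemma is a randomization analogue of the bounded completeness of families with a prescribed mean (Hoeffding, 1977).

**Lemma A.4**. *Let $g$ be an estimable function of $Y$.*

(a) *If $g$ is bounded and vanishes whenever $\boldsymbol\tau$ equals a given vector $t$, then $g\equiv0$.*

(b) *If $|g|\le L\prod_b(1+\tau_b^2)$ for a constant $L$, then $g$ has an expansion, and its coefficients are estimable.*

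*Proof*. (a) Fix $y_2,\dots,y_B$ with contrasts $t_2,\dots,t_B$. Apply Lemma A.3 with $M=0$ to $y\mapsto g(y+t_1z,y_2,\dots,y_B)$. This function is a multiple of $\tau(y)$ and is bounded, so it vanishes. The restriction on $\tau_1$ is thus removed, and those on the other blocks are removed in turn.

(b) We show by induction on the number $n$ of tables that an expansion exists with $|g_S|\le(\kappa+2)^nL$. The case $n=0$ is trivial. For $n\geq1$, fix the first $n-1$ tables and apply Lemma A.3 to the last, with $M=L\prod_{b<n}(1+\tau_b^2)$. This gives

$$g=c(y_1,\dots,y_{n-1})\,\tau_n+\rho(y_1,\dots,y_n),\qquad|\rho|\le\kappa M.$$

Putting $y_n=z$ shows that $|c|\le(\kappa+2)M$. As a pointwise limit of estimable functions, $c$ is estimable. Hence so is $\rho$, as a function of the first $n-1$ tables for each fixed $y_n$. Applying the induction hypothesis to $c$ and to each of these functions gives the expansion, with bounds that do not depend on $y_n$.

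Finally, take a mixed difference of (A.6) over an unobservable set in block $b$, with fixed increments. The left side vanishes. So do the terms with $b\in S$, since they are linear in $y_b$ and the set has at least two members. What remains is an expansion of zero, whose coefficients are the mixed differences of the $g_S$ with $b\notin S$. These vanish by uniqueness. □

**Proof of Theorem 2**. Sufficiency in (a) follows from Proposition 1. For the remaining assertions, let $\hat v\in\mathcal N$ and define $\beta$ and $H$ by (A.1). The argument has four steps.

Step 1 (growth of the bias): We show that $\beta(Y)\le2^j\sum_b\tau_b^2$ if at most $j$ of the $\tau_b$ are nonzero. For $j=0$ this is Theorem 1. For $j\ge1$, suppose that $\tau_b=s\ne0$. Choose clashing active entries $e,e^*$ in block $b$, and write $Y=Y_0+sz_e$. By (A.2) and the nonnegativity of $\beta$,

$$\beta(Y)\le\beta(Y_0+sz_e)+\beta(Y_0-sz_{e^*})=\beta(Y_0+sz_e-sz_{e^*})+\beta(Y_0)+2s^2 .$$

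Block $b$ is neutral in both configurations on the right. By induction, the right side is at most $2^j\sum_{a\ne b}\tau_a^2+2s^2$, as required. In particular, $|H|\le2^B\sum_b\tau_b^2$.

Step 2 (expansion of the bias): By Step 1 and Lemma A.4(b), $H$ has an expansion with estimable coefficients. By (A.7) and Step 1, the coefficients with $|S|\ge3$ vanish. Therefore

$$\beta=\boldsymbol\tau'W\boldsymbol\tau+2h'\boldsymbol\tau+h_0, \tag{A.8}$$

where $W$ is symmetric with unit diagonal, and $h_0$ and all elements of $W$ and $h=(h_1,\dots,h_B)'$ are bounded estimable functions. Neither $h_b$ nor row $b$ of $W$ depends on $y_b$.

Step 3 (removal of the lower-order terms): For real $t$, the function

$$\psi_t=t^2\mathbf 1'W\mathbf 1+2t\,h'\mathbf 1+h_0$$

is bounded and estimable. By Theorem 1, it vanishes whenever $\boldsymbol\tau=t\mathbf 1$. Lemma A.4(a) gives $\psi_t\equiv0$, and in particular $h_0\equiv0$.

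Now let all blocks other than $b$ have contrast $t$, and let $\tau_b=t+\delta$. By (A.8),

$$0\le\beta=\delta^2+2\delta\chi,\qquad\chi=t(W\mathbf 1)_b+h_b .$$

Since $\chi$ does not depend on $y_b$ and $\delta$ is arbitrary, $\chi=0$ at all such configurations. By Lemma A.4(a) again, $\chi\equiv0$. This holds for every $t$ and $b$, so $h\equiv0$ and $W\mathbf 1\equiv0$. Thus

$$\beta=\boldsymbol\tau'W\boldsymbol\tau. \tag{A.9}$$

Step 4 (construction of $U$): Apply the map of Lemma A.2(a) to each element of $W/B^2$. By the properties of this map, the result is a leave-out matrix $U$ with $E(U)=W/B^2$. Proposition 1 and (A.9) show that $\hat v$ is equivalent to $\hat{\boldsymbol\tau}'U\hat{\boldsymbol\tau}$, and that $\boldsymbol\tau'E(U)\boldsymbol\tau\ge0$. Any leave-out matrix representing $\hat v$ yields an expansion of $H$, so $E(U)$ is unique. This proves (a).

If $\hat v$ is label-free, then $H$ is invariant under renumbering of rows and columns. By uniqueness of the expansion, so is $W$, and hence $U$ is label-free. Lemma A.2(b) now gives $\hat v=\hat{\boldsymbol\tau}'U\hat{\boldsymbol\tau}$. The same lemma shows that a label-free $U$ is determined by $E(U)$, which proves (b). □

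**Proof of Proposition 2**. With errors present, the data of different blocks are still independent, and $\hat\tau_b$ still has mean $\tau_b$. Equivalent statistics still have equal expectations. The bias is therefore $\boldsymbol\tau'E(U)\boldsymbol\tau$, where the expectation now also averages over the errors. This proves sufficiency.

For necessity, fix $Y$ and $t\in\mathbb R^B$. Start from the tables $y_b+(t_b-\tau_b)z$, whose contrasts are $t_b$, and add the errors $(t_b-\tau_b)\zeta_bz$. Here the $\zeta_b$ are independent, equal to $-1$ with probability $1-\epsilon$ and to $(1-\epsilon)/\epsilon$ otherwise. With probability at least $(1-\epsilon)^B$, the perturbed configuration is $Y$. Since $U$ is bounded, the bias tends, as $\epsilon\to0$, to $t'E(U)t$ with $E(U)$ evaluated at $Y$. This must therefore be nonnegative.

For the last assertion, observe that in the unreplicated design any given values of the $\bar Y_b^{\rm obs}(pq)$ occur with probability one under some configuration. □

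**Proof of Theorem 4**. Averaging (A.9) over the rearrangements gives $\boldsymbol\tau'\bar W\boldsymbol\tau$, where $\bar W$ has unit diagonal and zero row sums. Its off-diagonal elements can be written as $\bar W_{ab}=g(y_i:i\ne a,b)-1/(B-1)$, for a single symmetric function $g$ of $B-2$ tables. The row sums show that, for any $B-1$ tables, the values of $g$ obtained by omitting each table in turn add up to zero.

We deduce that $g\equiv0$ by induction on the number $m\le B-2$ of nonzero tables among its arguments. Take these $m$ tables together with $B-1-m$ zero tables. The terms omitting a nonzero table, if there are any, vanish by the induction hypothesis. The other $B-1-m\ge1$ terms all equal the value in question, which is therefore zero. Hence $\bar W=B^2U_0$, and the average bias is $\Delta_0$.

A symmetric estimator has the same bias at all rearrangements, so it is equivalent to $\hat v_0$. If it is also label-free, it equals $\hat v_0$ by Lemma A.2(b). □

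**Proof of Theorem 5**. (a) Let $\theta_*$ be a candidate nearest to $\boldsymbol\tau$, and put $\eta=\boldsymbol\tau-\theta_*$, $\delta_k=\theta_k-\theta_*$ and $\epsilon_b=\hat\tau_b-\tau_b$. Choose $S$ uniformly at random, independently of the data. The indicators $\xi_b$ of $b\notin S$ are then independent with mean $1/2$. Define

$$Z_k=\sum_b\Big\{\xi_b\Big(\frac{\delta_{kb}\epsilon_b}{4}-\frac{\delta_{kb}^2}{16}\Big)+(1-\xi_b)\frac{\delta_{kb}^2}{40}\Big\}.$$

Since $\epsilon_b$ has mean zero and lies in an interval of length 2, Hoeffding's lemma gives $E\exp(t\epsilon_b)\le\exp(t^2/2)$. The exponential of the $b$th summand therefore has expectation at most $(e^{-x/32}+e^{x/40})/2$, where $x=\delta_{kb}^2\in[0,4]$. This bound is convex in $x$, equals 1 at $x=0$, and is less than 1 at $x=4$. Thus $E\exp(Z_k)\le1$, and Jensen's inequality gives $E(\max_kZ_k)\le\log K$.

Write $\delta=\delta_{k(S)}$. By the definition of $k(S)$, we have $\sum_b\xi_b\{\delta_b^2-2\delta_b(\epsilon_b+\eta_b)\}\le0$, where $\delta_b$ is the $b$th element of $\delta$. As $2\delta_b\eta_b\le\delta_b^2/2+2\eta_b^2$, this implies

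$$Z_{k(S)}\ge\frac1{40}\sum_{b\in S}\delta_b^2-\frac14\sum_b\xi_b\eta_b^2 .$$

Taking expectations,

$$E\sum_{b\in S}\delta_b^2\le40\log K+5\|\eta\|^2. \tag{A.10}$$

By (6), $t'L_St\le2\sum_{b\in S}t_b^2$. Also, $\theta_{k(S)}'L_S\theta_{k(S)}\le4$, because the first $n-1$ successive differences are nonnegative with sum at most 2, and the last is at most 2 in absolute value. Since $\boldsymbol\tau=\theta_{k(S)}+\eta-\delta$, we obtain, whenever $L_S$ is defined,

$$\boldsymbol\tau'L_S\boldsymbol\tau\le12+6\sum_{b\in S}(\eta_b^2+\delta_b^2).$$

By (A.10), the right side has expectation at most $12+240\log K+33\|\eta\|^2$. The same bound applies to $S^c$.

Finally, $S$ or $S^c$ is a singleton with probability at most $2B/2^B$, and $B^2\Delta_0\le2B$ on $\mathcal Y$. These cases contribute at most $4B^2/2^B\le5$ to $B^2$ times the bias. Adding the three contributions and using Proposition 1 proves (a).

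(b) For $\theta\in[-1,1]^B$, let $Y^\theta$ be given by $Y_b(rc;pq)=\theta_b\,{\rm sign}\{l(pq)\}$. It lies in $\mathcal Y$ and has $\boldsymbol\tau=\theta$. Put $m=\lfloor\log_2K\rfloor$ and $\Theta=\{-1,1\}^m\times\{0\}^{B-m}$. For $a\ne b$, the value $W_{ab}(Y^\theta)$ does not depend on $\theta_a$ or $\theta_b$. The off-diagonal terms of (A.9) thus average to zero over $\Theta$, and the average bias is $m/B^2$.

(c) For a polynomial estimator, $\beta$ is a polynomial in $Y$. Put $y_a=y_b=sz$ in (A.9), divide by $s^2$, and let $s\to\infty$. This shows that $2+2W_{ab}$ is the coefficient of $s^2$ in $\beta$, and hence a polynomial in the other tables. Being bounded, it is constant. So $W$ is a constant matrix.

Let $n$ be the power of two with $B\le n<2B$. Take $B$ columns of a Sylvester Hadamard matrix of order $n$, and let $\theta_1',\dots,\theta_n'$ be the resulting rows. Then $n^{-1}\sum_k\theta_k\theta_k'=I$, so the average bias over the configurations $Y^{\theta_k}$ is ${\rm tr}(W)/B^2=1/B$. □
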